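# SIGN-RANK BEYOND THE SQUARE ROOT FOR SHALLOW CIRCUITS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *sign-rank* of a sign matrix is the smallest rank of a real matrix with the same pattern of signs. Razborov and Sherstov gave a depth-3 circuit on $n+n$ variables with sign-rank $2^{\Omega(n^{1/3})}$. Sherstov and Wu reached $2^{\Omega(n^{1-\epsilon})}$ in larger constant depth. Both proofs use Forster's method, which cannot establish a bound above $2^{n/2}$ for any function.

We construct a function with sign-rank at least $2^{(1/2+c)n}$, where $c>0$ is an absolute constant. It has depth-3 circuits of quasipolynomial size, and also circuits of polynomial size and depth $O(\log\log\log n)$. In particular, $\Sigma_2^{cc}$ contains a problem with unbounded-error communication complexity at least $(1/2+c)n-O(1)$. The main tool is a new lower bound on sign-rank, in terms of the spectral norm and the discrepancy of small rectangles.

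**Key words.** Sign-rank; unbounded-error communication; small-depth circuits; two-source extractors.

**AMS subject classifications.** 68Q15, 68Q17

## 1. Introduction

The *sign-rank* of a matrix $F$ with $\pm1$ entries is the minimum rank of a real matrix $R$ such that $F_{xy}R_{xy}>0$ for all $x,y$. A random sign matrix of order $N$ has sign-rank $\Omega(N)$ [2]. For explicit matrices the basic result is due to Forster [14], who showed that Hadamard matrices have sign-rank at least $\sqrt N$.

Razborov and Sherstov [20] extended Forster's method to $\mathsf{AC}^0$. They exhibited a depth-3 circuit $F(x,y)$, where $x,y\in\{0,1\}^n$, with sign-rank $2^{\Omega(n^{1/3})}$. Bun and Thaler raised the exponent to $\tilde\Omega(n^{2/5})$ in depth 3 [11] and to $\tilde\Omega(n^{1/2})$ in depth 7 [13]. Sherstov and Wu [22] obtained $\Omega(n^{1-\epsilon})$ in depth $O(1/\epsilon)$.

These arguments have a common ceiling. Each shows that whenever unit vectors satisfy $F_{xy}\langle u_x,v_y\rangle>0$, the average of $|\langle u_x,v_y\rangle|$ is small. The sign-rank is then at least the reciprocal of that bound; see [17] and the overview in [10, §1.3]. However, every sign matrix of order $N$ is realized with all inner products equal to $\pm N^{-1/2}$, by the standard basis and the normalized columns. The method therefore stops at $\sqrt N=2^{n/2}$. We know of no earlier bound $N^{1/2+\Omega(1)}$ for a matrix computed by polynomial-size circuits of any depth. We prove such a bound for very shallow circuits.

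**Theorem 1.1 (Main result).** *There are an absolute constant $c>0$ and functions $F_n:\{0,1\}^n\times\{0,1\}^n\to\{-1,+1\}$ such that, for all large $n$,*
$$\text{sign-rank}\,[F_n(x,y)]_{x,y}\ \ge\ 2^{(1/2+c)n}.$$
*The function $F_n$ has AND/OR/NOT circuits of each of the following kinds:*

(i) *depth 3, with a top OR gate of fan-in at most $n$, bottom fan-in $\log^{O(1)}n$, and hence quasipolynomial size;*

(ii) *polynomial size and depth $O(\log\log\log n)$;*

(iii) *constant depth and size $2^{O(\log^{1+\epsilon}n)}$, for any fixed $\epsilon>0$.*

The theorem has three limitations. The constant $c$ is very small. The circuits are obtained by the probabilistic method. Finally, each of (i)–(iii) relaxes either the size or the depth requirement of $\mathsf{AC}^0$. We do not decide whether $\mathsf{AC}^0$ itself attains sign-rank $2^{\Omega(n)}$.

The technique also gives a fully explicit matrix of order $N$ with sign-rank $N^{1/2+\Omega(1)}$ (Corollary 6.2). We now list three applications of Theorem 1.1.

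**1.1. Communication complexity.** Let $U(F)$ be the least cost of a private-coin protocol that outputs $F(x,y)$ with probability above $1/2$ on every input. Paturi and Simon [18] proved that $U(F)$ equals the logarithm of the sign-rank, up to an additive constant. The class $\Sigma_2^{cc}$ [5] consists of the ORs of ANDs of complements of rectangles, with quasipolynomial fan-ins. A clause is the complement of a rectangle, so part (i) gives the following.

**Corollary 1.2.** *Each of $\Sigma_2^{cc}$ and $\Pi_2^{cc}$ contains a family with $U(F_n)\ge(1/2+c)n-O(1)$.*

The bound in [20] is $\Omega(n^{1/3})$. Corollary 1.2 exceeds even Forster's bound of $n/2$ for the inner product function.

**1.2. Learning theory.** The *dimension complexity* of a concept class is the least number of real features in terms of which all of its concepts are homogeneous halfspaces. It equals the sign-rank of the matrix of the class. Taking the concepts $F_n(\cdot,y)$, we obtain:

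**Corollary 1.3.** *For each of the three kinds of circuits in Theorem 1.1, the functions of $n$ variables computed by such circuits have dimension complexity at least $2^{(1/2+c)n}$.*

**1.3. Threshold circuits.** Consider a depth-2 threshold circuit with $s$ gates, arbitrary top weights, and integer bottom weights of magnitude at most $w$. Forster et al. [15, Lemma 5] showed that its sign-rank is $O(snw)$.

**Corollary 1.4.** *Every such circuit for $F_n$ has $sw=\Omega(2^{(1/2+c)n}/n)$.*

**1.4. Our proof and techniques.** The proof has three components.

The first is a strengthening of Forster's bound (Section 6). Take a realization of $F$ in dimension $r$, in Forster's isotropic position. His bound is nearly tight only if most of the squared mass comes from unusually large inner products. We show that large inner products cluster in rectangles of side roughly $N/r$. Such clusters cannot exist if a suitably weighted copy of $F$ has small discrepancy on rectangles of that size. To pass $r=\sqrt N$, we therefore need a two-source extractor for entropy rate below $1/2$ that also has nearly optimal spectral norm.

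The second component supplies such extractors, built from functions of $O(\log n)$ input bits (Section 5). As in Bourgain [8], we encode both inputs so that repeated sums gain entropy, and then take an inner product. The use of subspace-evasive sets against large rectangles goes back to Pudlák and Rödl [19]. The use of the polynomial Freiman–Ruzsa statement for two-source extraction is due to Ben-Sasson and Ron-Zewi [6]. Our entropy increment is the flattening argument of Bourgain and Gamburd [9]. Random low-degree maps were studied for related purposes in [4].

The extractors are long parities, which shallow circuits cannot compute. The third component addresses this (Sections 3 and 4). We construct a shallow function $f$ and a weighted copy of it with no low-order Fourier coefficients. When short parities are substituted into $f$, every remaining character becomes a long parity.

Such a weighting is the smooth orthogonalizing distribution of [20]. To build it we repeatedly expand and compress an encoding, a plan due to Bun and Thaler [12] and developed in [22]. Compression that keeps the decoder a constant-width DNF is an idea of Sherstov [21]. We use the secret-sharing language of Bogdanov et al. [7].

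## 2. Preliminaries

Logarithms are to base 2, and $-1$ represents "true." Subsets are identified with their indicator strings. The *graph* of a word $y\in[a]^M$ is $\langle y\rangle=\{(i,y_i):i\in[M]\}$. For $\psi:\{0,1\}^\ell\to\mathbb R$ we write $\hat\psi(S)=\mathbf E_z[\psi(z)(-1)^{\sum_{i\in S}z_i}]$.

If $X$ is a sum of independent $0/1$ variables with mean at most $\mu$, then
$$\mathbf P[X\ge t]\le(e\mu/t)^t,\quad\text{which is at most } e^{-t}\text{ when }t\ge8\mu.\tag{2.1}$$

**2.1. Matrix analysis.** The spectral norm is denoted $\|\cdot\|$. A real matrix $\Psi$ is *$(K,\epsilon)$-balanced* if, for all sets $A$ of rows and $B$ of columns,
$$\Big|\sum_{x\in A,\,y\in B}\Psi_{xy}\Big|\le\epsilon(|A|+K)(|B|+K).$$
Grothendieck's inequality (see [3]) states that, for unit vectors $u_x,v_y$, the sum $\sum\Psi_{xy}\langle u_x,v_y\rangle$ is at most twice the maximum of $\sum\Psi_{xy}s_xt_y$ over signs $s_x,t_y$. A choice of signs splits a rectangle into four subrectangles. So a $(K,\epsilon)$-balanced matrix satisfies
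$$\sum_{x\in A,\,y\in B}\Psi_{xy}\langle u_x,v_y\rangle\le8\epsilon(|A|+K)(|B|+K).\tag{2.2}$$

**2.2. Sign-rank.** We use Forster's theorem in the following form.

**Theorem 2.1 (Forster [14]; see [20, App. B]).** *Let $F$ be an $N\times N$ sign matrix of sign-rank $r$. There are unit vectors $u_x,v_y\in\mathbb R^r$ with $F_{xy}\langle u_x,v_y\rangle>0$ for all $x,y$, such that $\sum_x\langle u_x,v\rangle^2=N/r$ for every unit vector $v\in\mathbb R^r$.*

**2.3. Additive combinatorics.** The *energy* $\mathcal E(A)$ of a set $A\subseteq\mathbb F_2^L$ is the number of quadruples in $A^4$ with sum zero. By the Balog–Szemerédi–Gowers theorem [24, §2.5], if $\mathcal E(A)\ge|A|^3/Q$ with $Q\ge2$, then some $A'\subseteq A$ has $|A'|\ge Q^{-O(1)}|A|$ and $|A'+A'|\le Q^{O(1)}|A'|$. Gowers, Green, Manners, and Tao [16] proved that a set $A'$ with $|A'+A'|\le Q'|A'|$ is covered by at most $2Q'^{12}$ cosets of a subspace of size at most $|A'|$. Together these give:

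**Theorem 2.2.** *If $A\subseteq\mathbb F_2^L$ is nonempty and $\mathcal E(A)\ge|A|^3/Q$ with $Q\ge2$, then some affine subspace $V$ has $|V|\le|A|$ and $|A\cap V|\ge Q^{-O(1)}|A|$.*

## 3. A result on secret sharing

The goal of this section is Theorem 3.4. It hides one bit from a nearly linear number of coordinates, while a shallow circuit recovers the bit despite a nearly linear number of errors.

Throughout, $a$ is an integer larger than a suitable absolute constant, and
$$D=a^2,\qquad q=a^7,\qquad R=a^{10}.$$

**Lemma 3.1.** *There is an injection $\varphi:[a]\to\mathbb Z_q$ with the following property. For all $r\ge1$ and all $U,V\subseteq\mathbb Z_q$ of size at most $r$, fewer than $4r$ symbols $\sigma$ satisfy $\varphi(\sigma)\in U+V$.*

*Proof.* It suffices to treat $r\le a$ and $|U|=|V|=r$. A random map fails for a given $r$ with probability at most $q^{2r}a^{4r}(r^2/q)^{4r}\le a^{-2r}$. It fails to be injective with probability at most $a^2/q$. These probabilities sum to less than 1. □

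We first hide a single symbol. A *token* is a triple $(b,u,p)\in\{1,2\}\times\mathbb Z_q\times[R]$. The $R$ tokens with a given $(b,u)$ form a *group*.

**Lemma 3.2.** *There are an integer $T\le2^{a^{11}}$ and a procedure that takes a symbol $\sigma\in[a]$ and a uniformly random element of a $T$-element set. The procedure emits a set of tokens and declares the run light or heavy, as follows.*

(1) *The emitted tokens lie in two groups, $(1,u_1)$ and $(2,u_2)$. A light run emits exactly one token from each and has $u_1+u_2=\varphi(\sigma)$.*

(2) *The run is heavy with probability at most $16/(aR)$.*

(3) *If a set $O$ contains at most $D$ tokens of each group, then the distribution of the set of emitted tokens in $O$ does not depend on $\sigma$.*

*Proof.* We use square nodes, as in Špalek's dual polynomial for OR [23]. For $j\in[D]$, put
$$t_j=\frac{j^2}{D^2},\qquad c_j=\frac{2(-1)^{j-1}}{t_j}\binom{2D}{D+j}\binom{2D}{D}^{-1}.$$
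Then $\sum|c_j|\le4D^2$. Let $g$ be a polynomial of degree at most $D$ with $g(0)=0$. Lagrange interpolation of $g(t)/t$ at these nodes gives
$$g'(0)=\sum_jc_jg(t_j).\tag{3.1}$$

Let $\beta_t$ be the distribution of a set $P\subseteq[R]$ that contains each element independently with probability $t$. Let $\pi$ be the uniform distribution on singletons. Define
$$\kappa=\frac1R\sum_jc_j\beta_{t_j},\qquad\bar\kappa=\frac1R\sum_j|c_j|\beta_{t_j}.$$
Suppose that $\emptyset\ne A\subseteq S\subseteq[R]$ and $|S|\le D$. Applying (3.1) to $t^{|A|}(1-t)^{|S|-|A|}$ shows that
$$\kappa\{P:P\cap S=A\}=\pi\{P:P\cap S=A\}.\tag{3.2}$$

The procedure draws $(\tau,P_1,P_2)$ with probability proportional to the measure
$$\delta_\sigma\otimes\pi\otimes\pi\ +\ \Big(\sum_{\tau\in[a]}\delta_\tau\otimes\bar\kappa\otimes\bar\kappa-\delta_\sigma\otimes\kappa\otimes\kappa\Big),$$
where $\delta$ denotes a point mass. A draw from the first summand is light, and a draw from the second is heavy. The second summand is nonnegative. Its mass does not depend on $\sigma$ and is at most $a(4D^2/R)^2=16/(aR)$. The procedure then picks $u_1$ uniformly, sets $u_2=\varphi(\tau)-u_1$, and emits all tokens $(b,u_b,p)$ with $p\in P_b$. This proves (1) and (2).

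For (3), put $\theta=\pi-\kappa$. The part of the measure that depends on $\sigma$ is
$$\delta_\sigma\otimes(\theta\otimes\pi+\kappa\otimes\theta).$$
By (3.2), for $|S|\le D$ the image of $\theta$ under $P\mapsto P\cap S$ is a multiple of the point mass at $\emptyset$. The multiple is the total mass of $\theta$, so it does not depend on $S$. Thus, under $\theta\otimes\pi$, the observed tokens are determined by $(u_2,P_2)$ alone, and $u_2$ is uniform for every $\sigma$. The same argument applies to $\kappa\otimes\theta$ with $(u_1,P_1)$.

Finally, all weights are integer multiples of $1/T_0$, where $T_0=R^2((2D)!)^4D^{4R}$. If $\Lambda\le2$ is the total mass, we may take $T=q\Lambda T_0$. Then $\log T=O(R\log a)\le a^{11}$. □

Next we apply the procedure to every symbol of a word and compress the result by hashing.

**Lemma 3.3.** *Let $a',M,K$ be integers with*
$$a^{3/4}\le a'\le a,\qquad\log^8M\le a\le M^{1/11},\qquad M/a\le K\le M.$$
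*Let $Y\subseteq[a]^M$ satisfy $\log|Y|\le M/a^{11}$. Then there are an integer $M'\in[2M,2400M]$, a set $\Omega$ with $\log|\Omega|\le M/a^{11}$, a map $\mathrm{Enc}:Y\times\Omega\to[a']^{M'}$, and a map $\mathrm{Dec}$ from subsets of $[M']\times[a']$ to subsets of $[M]\times[a]$, such that:*

(1) *For each $S\subseteq[M']$ with $|S|\le M/a^{50}$, there is $I\subseteq[M]$ with $|I|\le|S|/a$ such that the distribution of $\mathrm{Enc}(y,\omega)|_S$, for uniform $\omega$, depends only on $y|_I$.*

(2) *For all $y,\omega,Z$, if $|Z\triangle\langle\mathrm{Enc}(y,\omega)\rangle|\le K$, then $|\mathrm{Dec}(Z)\triangle\langle y\rangle|\le20K$.*

(3) *Each output bit of $\mathrm{Dec}$ is a monotone DNF of width at most $144$ with at most $a^{64}$ terms.*

*Proof.* Put $w=72$, $B=\lceil a^{1/4}\rceil$, $L=\lceil32wM/B\rceil$, and $M'=LB$. View $[M']$ as $L$ *buckets* of $B$ *cells* each. Give every position $i\in[M]$ its own copy of the tokens, for $2Ma^{17}$ tokens in all. Assign each token $w$ *marks*, chosen independently and uniformly from $[L]\times[a']$. A mark consists of a bucket and a label.

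*The randomness.* Identify the $T$-element set of Lemma 3.2 with the group $G=\prod_p\mathbb F_p$, where $p$ runs over the prime factors of $T$ with multiplicity. Let $k=\lfloor M/a^{32}\rfloor$. For each factor, take an extension field of size between $M$ and $pM$. Evaluate a random polynomial of degree less than $k$ at $M$ distinct points of this field, and apply the trace. This gives a $k$-wise independent uniform sequence $\rho(\omega)\in G^M$, indexed by $\omega\in\Omega$, with
$$\log|\Omega|\le k(1+\log M)\log T\le M/a^{11}.$$
Choose also a uniform shift $\xi\in G^M$. The marks and the shift will be fixed at the end of the proof.

*The encoder.* At each position $i$, run Lemma 3.2 on $y_i$ with randomness $\rho(\omega)_i+\xi_i$. In each bucket, list the marks of emitted tokens in a fixed order and write their labels into the cells. Marks after the first $B$ are *dropped*. Unused cells receive the label 1.

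*The decoder.* A set $Z$ *accepts* a token if, for each mark of the token, $Z$ contains a pair consisting of a cell of the mark's bucket and the mark's label. Put $(i,\sigma)\in\mathrm{Dec}(Z)$ if $Z$ accepts tokens $(1,u,p)$ and $(2,\varphi(\sigma)-u,p')$ of position $i$, for some $u,p,p'$. This is a monotone DNF of width at most $2w$ with at most $qR^2B^{2w}\le a^{64}$ terms, which proves (3).

*Privacy.* With probability above $1/2$, the marks satisfy both of the following conditions.

(H1) Every bucket is named by at most $a^{18}$ marks.

(H2) For every set of $s$ buckets, where $1\le s\le M/a^{50}$, at most $s/a$ groups have more than $D$ marks in those buckets.

By (2.1), condition (H1) fails with probability at most $Le^{-a^{18}}$. For (H2), put $\gamma=s/L\le a^{-49}$ and $t=\lfloor s/a\rfloor+1$. There are at most $(e/\gamma)^s\le\gamma^{-2at}$ sets of $s$ buckets, and at most $(2eMq/t)^t\le\gamma^{-2t}$ sets of $t$ groups. A given group has more than $D$ marks in the given buckets with probability at most $(wR\gamma)^D\le\gamma^{D/2}$. So the failure probability for this $s$ is at most
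$$\gamma^{(D/2-2a-2)t}\le\gamma^{at}\le a^{-49s}.$$
Summing over $s$ proves the assertion.

Assume (H1) and (H2), and let $S$ be as in (1). Let $O$ be the set of tokens with a mark in a bucket that meets $S$. The symbols in $S$ are determined by which tokens of $O$ are emitted. By (H1), these tokens belong to at most $k$ positions, so the runs at those positions are independent. Let $I$ be the set of positions having a group with more than $D$ tokens in $O$. By (H2), $|I|\le|S|/a$. Lemma 3.2(3) applies at every other position. This proves (1), for any shift.

*Decoding.* Fix $y$ and $\omega$, and write $z=\mathrm{Enc}(y,\omega)$. Over the choice of $\xi$, the $M$ runs are fully independent. We bound three bad events in turn.

(E1) *More than $M/R$ runs are heavy.* By (2.1), this has probability at most $e^{-M/R}$. Otherwise at most $4M$ tokens are emitted, and they have at most $LB/8$ marks.

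(E2) *More than $K$ marks are dropped.* In this case, some $r\ge1$ buckets receive at least $rB+K$ marks of emitted tokens. Outside (E1), the probability is at most $\sum_{r\ge1}L^re^{-rB-K}\le e^{-K}$, because $B\ge\log^2M$.

(E3) *For some set $X$ of $K$ pairs, $\langle z\rangle\cup X$ accepts more than $K$ tokens that were not emitted.* Condition on $\xi$ and on the marks of the emitted tokens, which fixes $z$. For a fixed $X$, the other tokens are accepted independently, each with probability at most
$$\Big(\frac{M'+K}{La'}\Big)^w\le\Big(\frac{2B}{a'}\Big)^w\le a^{-24}.$$
The expected number accepted is at most $2Ma^{-7}\le2Ka^{-6}$. By (2.1), the failure probability for this $X$ is at most $a^{-5K}$. There are at most $(eM'a'/K)^K\le a^{3K}$ choices of $X$, so (E3) has probability at most $e^{-K}$.

Since $3|Y||\Omega|e^{-M/R}<1/2$, we can fix the marks and the shift so that (H1) and (H2) hold and no bad event occurs for any $y,\omega$.

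Now let $|Z\triangle\langle z\rangle|\le K$. At most $2K$ emitted tokens are not accepted, since each such token has a dropped mark or a mark whose pair is missing from $Z$. At most $K$ tokens are *spurious*, meaning accepted but not emitted. At most $K$ runs are heavy. So all but at most $4K$ positions have a light run and accept exactly their two emitted tokens. These positions decode to $y_i$ alone.

Consider one of the remaining positions, and let $k_i$ be its number of spurious tokens. For each $b$, at most $1+k_i$ values of $u$ occur among its accepted tokens. By Lemma 3.1, the position contributes at most $4(1+k_i)$ to the symmetric difference. The total is at most $16K+4K$, which proves (2). □

**Theorem 3.4.** *For all large $n$, there are integers $d,\ell$ with $n/\log^{O(1)}n\le d\le\ell\le n/\log^2n$, a function $f:\{0,1\}^\ell\to\{-1,+1\}$, and distributions $\alpha_+,\alpha_-$ on $\{0,1\}^\ell$ such that:*

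(1) *$\alpha_+$ and $\alpha_-$ have the same marginal on every set of $d$ coordinates;*

(2) *$f=+1$ within Hamming distance $d$ of the support of $\alpha_+$, and $f=-1$ within distance $d$ of the support of $\alpha_-$;*

(3) *$f$ has circuits of each of the kinds* (i)–(iii) *in Theorem 1.1.*

*Proof.* Let $m=a_0^{51}$ for a large integer $a_0$, and define $a_{j+1}=\lceil a_j^{50/51}\rceil$. Stop at the first index $J$ with $a_J\le\log^Cm$, where the constant $C$ is chosen below. For $j<J$ we have $a_{j+1}\le a_j^{0.99}$. Hence $J\le70\log\log m$, regardless of $C$. Put
$$K_J=\Big\lfloor\frac m{10\cdot20^J}\Big\rfloor,\qquad K_j=20^{J-j}K_J.$$

Start with $M_0=m$ and $Y_0=\{1^m,2^m\}$. For $j=0,\dots,J-1$, apply Lemma 3.3 with parameters $a_j,a_{j+1},M_j,K_{j+1},Y_j$. This gives $M_{j+1}$, $\mathrm{Enc}_j$, and $\mathrm{Dec}_j$. Let $Y_{j+1}$ be the image of $\mathrm{Enc}_j$.

We check the hypotheses. We have $m\le M_j\le2400^Jm$, so $M_j/K_{j+1}\le\log^{O(1)}m$ with an exponent that does not depend on $C$. The numerical conditions therefore hold for a large enough $C$. Also,
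$$\log|Y_{j+1}|\le2M_j/a_j^{11}\le M_{j+1}/a_{j+1}^{11}.$$

Let $y_j$ be the random word obtained from $y_0\in Y_0$ by $j$ independent encoding steps, and put $d_j=m/a_j^{51}$. We claim that the distribution of any fewer than $d_j$ symbols of $y_j$ does not depend on $y_0$. This is vacuous for $j=0$. Since
$$d_{j+1}\le m/a_j^{50}=a_jd_j,$$
Lemma 3.3(1) gives the inductive step.

Let $\ell=M_Ja_J$ and $d=\min\{K_J,\lceil d_J\rceil-1\}$. Then $\ell\le m\log^{C'}m$ and $d\ge m/\log^{C'}m$ for a constant $C'$. Take $a_0$ as large as possible subject to $m\le n/\log^{C'+2}n$. Let $\alpha_-$ and $\alpha_+$ be the distributions of $\langle y_J\rangle$ for $y_0=1^m$ and $y_0=2^m$, respectively. This proves (1).

For $Z\in\{0,1\}^\ell$ and $i\in[m]$, let $b_i$ be true if
$$(i,2)\notin\mathrm{Dec}_0(\cdots\mathrm{Dec}_{J-1}(Z)\cdots).$$
If $Z$ is within distance $d$ of $\langle y_J\rangle$, then by Lemma 3.3(2) the decoded set is within distance $K_0\le m/10$ of $\langle y_0\rangle$. So at least $0.9m$ of the $b_i$ are true near the support of $\alpha_-$, and at most $0.1m$ are true near the support of $\alpha_+$.

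We separate these cases with Ajtai's approximate majority circuit [1]. Take an OR of $m$ ANDs, each of $m^2$ ORs, each of $\lceil\log m\rceil$ independently sampled bits $b_i$. On a fixed input of the first type, the error probability is at most $m^{-m}$. On one of the second type, it is at most $me^{-m^{3/2}}$. Both are below $2^{-m}$, so some such circuit is correct on all inputs of both types. Let $f$ be its output. This proves (2).

It remains to prove (3). Each $b_i$ is a CNF of width at most $144^J=\log^{O(1)}m$. An OR of $\lceil\log m\rceil$ such CNFs is again a CNF of polylogarithmic width. This gives (i).

By distributivity, each output of $\mathrm{Dec}_j\circ\cdots\circ\mathrm{Dec}_{j+r-1}$ is a DNF whose number of terms is at most
$$\prod_{i<r}a_{j+i}^{64\cdot144^i}\le m^{64\cdot144^r\cdot0.99^j}.\tag{3.3}$$
Since $144^{1/500}\cdot0.99<1$, this is polynomial in $m$ for $r\le1+\lfloor j/500\rfloor$. Consecutive blocks of these lengths cover all $J$ decoders in $O(\log J)$ steps, which gives (ii).

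For (iii), let the first block have length $\min\{J,\lfloor(\epsilon/8)\log\log m\rfloor\}$. Then (3.3) is $2^{O(\log^{1+\epsilon}m)}$, and $O_\epsilon(1)$ further blocks suffice. □

## 4. A smooth orthogonalizing function

Tolerance to errors lets us reweight $f$ so that its low-order Fourier coefficients vanish and no input has small weight. As in [20, Lemma 3.2], we use the fact that a low-degree polynomial is controlled by its values on a small Hamming ball.

**Theorem 4.1.** *For $f,\ell,d$ as in Theorem 3.4, there is $\psi:\{0,1\}^\ell\to\mathbb R$ such that*
$$f\psi\ge1\text{ everywhere},\qquad\hat\psi(S)=0\ \text{ for }|S|\le d,\qquad\sum_S|\hat\psi(S)|\le2^{3\ell+2}.$$

*Proof.* Let $\mathcal B$ be the set of strings of weight at most $d$, and let $h=|\mathcal B|\le2^\ell$. For a polynomial $p$ of degree at most $d$ and any $v,z$, Möbius inversion gives
$$p(v\oplus z)=\sum_{S\subseteq z,\ |S|\le d}\ \sum_{u\subseteq S}(-1)^{|S\setminus u|}p(v\oplus u).$$
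Each coefficient of $p(v\oplus u)$ has magnitude at most $h$. Averaging over $z$, we obtain numbers $\gamma_v(u)\in[-h,h]$, not depending on $p$, with
$$\mathbf E_z[f(z)p(z)]=\sum_{u\in\mathcal B}\gamma_v(u)\,p(v\oplus u).\tag{4.1}$$

Define $\psi$ by requiring, for *all* real functions $p$, that
$$\mathbf E[\psi p]=\mathbf E[fp]+\mathop{\mathbf E}_{v\sim\alpha_+}\sum_{u\in\mathcal B}(h-\gamma_v(u))\,p(v\oplus u)-h\mathop{\mathbf E}_{v\sim\alpha_-}\sum_{u\in\mathcal B}p(v\oplus u).$$
If $\deg p\le d$, the right side vanishes by (4.1) and Theorem 3.4(1). By Theorem 3.4(2), the last two terms add positive weight only where $f=+1$ and negative weight only where $f=-1$. Hence $f\psi\ge1$. Finally, $|\hat\psi(S)|\le\mathbf E|\psi|\le1+3h^2\le2^{2\ell+2}$ for each $S$. □

## 5. Extractors from local functions

Given functions $g_j,h_j:\{0,1\}^n\to\mathbb F_2$ for $j\in[30n]$, a set $X\subseteq\{0,1\}^n$, and a set $W\subseteq[30n]$, define
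$$H_W=\Big[(-1)^{\sum_{j\in W}g_j(x)h_j(y)}\Big]_{x,y\in X}.$$

**Theorem 5.1.** *There is an absolute constant $\zeta\in(0,1/15]$ such that the following holds for every fixed $\eta>0$ and all large $n$. Let $\mathcal W$ be a family of at most $2^{n/2}$ subsets of $[30n]$, each of size at least $10n$. Then there are a set $X$ with $|X|\ge2^{(1-\eta)n}$ and functions $g_j,h_j$, each depending on $O_\eta(\log n)$ bits, such that for every $W\in\mathcal W$:*

(1) $\|H_W\|\le2^{(1/2+\eta)n}$;

(2) *$H_W$ is $(2^{0.4n},2^{-\zeta n})$-balanced.*

It is essential that $\zeta$ does not depend on $\eta$.

We begin with the construction. Put $t=\lceil2/\eta\rceil$. Fix $0<\delta\le\min\{1/20,1/t^2\}$ with binary entropy at most $\eta$. By the Gilbert–Varshamov bound, there is a code $X$ with distance at least $\delta n$ and size at least $2^{(1-\eta)n}$.

Let $k=\lceil(120/\delta)\log n\rceil$. Fix $k$-element sets $T_1,\dots,T_{30n}\subseteq[n]$ such that
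$$|U|\ge\delta n\quad\Longrightarrow\quad|T_j\cap U|\ge\delta k/2\ \text{ for all but at most }\delta n\text{ indices }j.\tag{5.1}$$
Random sets have this property. One index fails for a given $U$ with probability at most $e^{-\delta k/8}\le1/n$, so (5.1) fails with probability at most $2^{31n}n^{-\delta n}=o(1)$.

Let $g_j$ and $h_j$ be independent uniformly random functions of the bits in $T_j$. In the next two lemmas, $W$ is a fixed set of size $L\in[10n,30n]$.

**Lemma 5.2.** *With probability at least $1-2^{-n}$, we have $\|H_W\|\le2^{(1/2+\eta)n}$.*

*Proof.* Expand $\operatorname{tr}(H_WH_W^{\mathsf T})^t$ as a sum over closed walks of length $2t$ in the complete bipartite graph on two copies of $X$. Fix a walk with $v$ distinct vertices. Let $G$ be the graph of the edges that it uses an odd number of times. Let $Z$ be the biadjacency matrix of $G$, and let $\rho$ be the rank of $Z$ over $\mathbb F_2$. We claim that
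$$v\le t+1+4\rho.\tag{5.2}$$

Suppose that $G$ has $s$ edges and $v'$ nonisolated vertices. All degrees in $G$ are even. Let $Q$ be the set of neighbors of vertices of degree 2. The span of the weight-2 rows of $Z$ has a basis of at most $\rho$ such rows, so their supports cover at most $2\rho$ columns. The same holds with rows and columns exchanged. Thus $|Q|\le4\rho$.

Divide each edge equally among its endpoints outside $Q$. A vertex of degree 2 outside $Q$ receives two whole edges. A vertex of degree at least 4 outside $Q$ receives at least four halves. Therefore $v'\le s/2+4\rho$.

The walk is connected and uses at most $t-s/2$ distinct edges outside $G$. Hence $v\le\max\{v',1\}+t-s/2$, which proves (5.2).

By (5.1), for all but at most $t^2\delta n\le n$ indices $j$, the restrictions to $T_j$ distinguish all the row vertices of the walk and all its column vertices. Each such $j\in W$ contributes the factor $\mathbf E(-1)^{g^{\mathsf T}Zh}=2^{-\rho}$ to the expectation of the walk, where $g,h$ are uniform vectors. Every other index contributes a factor of magnitude at most 1. So the expectation has magnitude at most $2^{-4n\rho}\le2^{n(t+1-v)}$.

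At most $(2t)^{2t}2^{nv}$ walks have $v$ distinct vertices. It follows that
$$\mathbf E\|H_W\|^{2t}\le(2t)^{2t+1}2^{n(t+1)}.$$
By Markov's inequality, $\|H_W\|^{2t}\le2^{n(t+3)}$ with probability at least $1-2^{-n}$. □

Write $g(x)=(g_j(x))_{j\in W}\in\mathbb F_2^L$, and define $h(y)$ in the same way.

**Lemma 5.3.** *With probability at least $1-2^{-n}$, every affine subspace $V\subseteq\mathbb F_2^L$ of codimension at least $3n$ satisfies $|g^{-1}(V)|\le2^{n/10}$.*

*Proof.* Let $P$ be a set of at most $100n$ strings. An index $j\in W$ is *stale* for $x$ if $x$ agrees on $T_j$ with some member of $P$. Call $x$ *fresh* for $P$ if it has at most $n$ stale indices.

We first show that at most $2^{n/10}$ strings are not fresh. Describe such a string $x$ in rounds. Let $U$ be the set of coordinates not yet determined. While $|U|\ge\delta n$, property (5.1) gives a stale index $j$ with $|T_j\cap U|\ge\delta k/2$. Name $j$ and the matching member of $P$. There are at most $n^3$ choices per round, and at most $2n/(\delta k)\le n/(60\log n)$ rounds. Then list the fewer than $\delta n$ remaining bits. The number of descriptions is at most $2^{n/20+\delta n}\le2^{n/10}$.

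It suffices to treat codimension exactly $3n$. If $|g^{-1}(V)|>2^{n/10}$, we can greedily choose $x_1,\dots,x_{100n}\in g^{-1}(V)$, each fresh for its predecessors.

Fix $V$ and any sequence with this freshness property. Given the values of $g$ at the predecessors of $x_i$, all but at most $n$ coordinates of $g(x_i)$ are independent and uniform. So $g(x_i)\in V$ with conditional probability at most $2^{-2n}$. There are at most $2^{3n(L+1)}\le2^{93n^2}$ subspaces and at most $2^{100n^2}$ sequences. The total failure probability is at most $2^{(93+100-200)n^2}$. □

For a function $\nu$ on $\mathbb F_2^L$, write $\|\nu\|_2^2=\sum_u\nu(u)^2$, and let $*$ denote convolution. The next lemma is a standard consequence of Theorem 2.2.

**Lemma 5.4.** *There is an absolute constant $C_0\ge1$ with the following property. Let $\nu$ be a distribution on $\mathbb F_2^L$, and let $Q\ge4L+4$. If $\|\nu*\nu\|_2^2\ge\|\nu\|_2^2/Q$, then some affine subspace $V$ has $|V|\le Q^{C_0}/\|\nu\|_2^2$ and $\nu(V)\ge Q^{-C_0}$.*

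*Proof.* The quantity $\|\phi\|_U=\|\phi*\phi\|_2^{1/2}$ is a multiple of the $\ell_4$ norm of the Fourier transform, so it is a norm. It is monotone on nonnegative functions, and $\|1_A\|_U^4=\mathcal E(A)$.

We have $\|\nu\|_U^4\ge2^{-L}$. The part of $\nu$ with values at most $2^{-L-1}$ therefore has norm at most $\|\nu\|_U/2$. By the triangle inequality, there is $i\in[L+1]$ for which the set $A=\{u:2^{-i}<\nu(u)\le2^{1-i}\}$ satisfies
$$2^{-4i}\mathcal E(A)\ge\frac{\|\nu\|_U^4}{(4L+4)^4}\ge\frac{\|\nu\|_2^2}{Q^5}.$$
Put $\alpha=2^{-i}|A|\le1$. Since $\|\nu\|_2^2\ge\alpha^2/|A|$ and $\mathcal E(A)\le|A|^3$, we obtain
$$\mathcal E(A)\ge|A|^3/Q^5,\qquad\alpha^2\ge Q^{-5},\qquad|A|\le Q^5/\|\nu\|_2^2.$$
Take $V$ from Theorem 2.2, and note that $\nu(V)\ge\alpha|A\cap V|/|A|$. □

*Proof of Theorem 5.1.* By the union bound, we can fix the functions so that, for every $W\in\mathcal W$, the conclusion of Lemma 5.2 holds and the conclusion of Lemma 5.3 holds for both $g$ and $h$. This gives (1).

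Fix $W$ and sets $A,B\subseteq X$ of size at least $2^{n/3}$. Let $\mu_0$ be the distribution of $g(x)$ for uniform $x\in A$, and put $\mu_{i+1}=\mu_i*\mu_i$. Every affine subspace $V$ of codimension at least $3n$ has
$$\mu_i(V)\le\max_u\mu_0(V+u)\le2^{n/10-n/3}<2^{-n/5}.\tag{5.3}$$

Let $Q=2^{n/(5C_0)}$. If $\|\mu_i\|_2^2>2^{4n-L}$, then $\|\mu_{i+1}\|_2^2<\|\mu_i\|_2^2/Q$, since otherwise Lemma 5.4 would contradict (5.3). Convolution with a distribution never increases the norm. Hence, for $s=\lceil150C_0\rceil$,
$$\|\mu_s\|_2^2\le2^{4n-L}.$$
The same bound holds for the distributions $\nu_i$ defined from $h$ and $B$.

Let $\operatorname{bias}(\mu,\nu)=|\mathbf E_{u\sim\mu,v\sim\nu}(-1)^{u\cdot v}|$. By the Cauchy–Schwarz inequality, $\operatorname{bias}(\mu,\nu)^2\le\operatorname{bias}(\mu*\mu,\nu)$, and likewise in the second argument. The Hadamard matrix of order $2^L$ has norm $2^{L/2}$. Therefore
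$$\operatorname{bias}(\mu_0,\nu_0)^{4^s}\le\operatorname{bias}(\mu_s,\nu_s)\le2^{L/2}\,2^{4n-L}\le2^{-n}.$$

With $\zeta=4^{-s}$, the sum of $H_W$ over $A\times B$ thus has magnitude at most $2^{-\zeta n}|A||B|$. If instead $|A|<2^{n/3}$, then $|A||B|\le2^{-\zeta n}2^{0.4n}|B|$, and the case of small $B$ is symmetric. This proves (2). □

## 6. A strengthening of Forster's bound

If $F_{xy}\Psi_{xy}\ge1$ for all $x,y$, then $F$ has sign-rank at least $N/\|\Psi\|$ [15]. We improve this bound when $\Psi$ is balanced.

**Theorem 6.1.** *Let $F$ be an $N\times N$ sign matrix. Let $\Psi$ be a $(K,\epsilon)$-balanced real matrix with $F_{xy}\Psi_{xy}\ge1$ for all $x,y$. Then*
$$\text{sign-rank}(F)\ge\min\Big\{\frac NK,\ \frac N{10\,\epsilon^{1/6}\,\|\Psi\|}\Big\}.$$

*Proof.* Let $r$ be the sign-rank, and put $k=N/r$. We may assume that $K\le k$. Take the vectors from Theorem 2.1, and write $R_{xy}=\langle u_x,v_y\rangle$. Then $|R_{xy}|\le\Psi_{xy}R_{xy}$. Expanding the inner products coordinatewise and applying the Cauchy–Schwarz inequality gives
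$$\sum_{x,y}|R_{xy}|\le\|\Psi\|N.\tag{6.1}$$
By (2.2), we also have, for all $A$ and $B$,
$$\sum_{x\in A,\,y\in B}|R_{xy}|\le8\epsilon(|A|+k)(|B|+k).\tag{6.2}$$

Put $\lambda=k/(2\|\Psi\|)$, and call an entry *large* if $|R_{xy}|\ge\lambda$. The squares of all entries sum to $Nk$. By (6.1), the entries that are not large contribute at most $\lambda\|\Psi\|N=Nk/2$. So the large entries contribute at least $Nk/2$. In particular, $\lambda\le1$.

Let $\Gamma(y)$ be the set of rows with a large entry in column $y$, and define
$$w_y=\sum_{x\in\Gamma(y)}R_{xy}u_x.$$
Then $\|w_y\|_2\ge\langle w_y,v_y\rangle=\sum_{x\in\Gamma(y)}R_{xy}^2$. By convexity,
$$\frac{Nk^2}4\le\sum_y\|w_y\|_2^2=\sum_y\ \sum_{x,x'\in\Gamma(y)}R_{xy}R_{x'y}\langle u_x,u_{x'}\rangle.\tag{6.3}$$

For each row $x'$, define
$$A(x')=\{x:|\langle u_x,u_{x'}\rangle|\ge\lambda^2/8\},\qquad B(x')=\{y:|R_{x'y}|\ge\lambda\}.$$
The identity $\sum_x\langle u_x,v\rangle^2=k$ gives three estimates:
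$$|A(x')|\le\frac{64k}{\lambda^4},\qquad\sum_{x'}|B(x')|\le\frac{Nk}{\lambda^2},\qquad\sum_{x\in\Gamma(y)}|R_{xy}|\le\frac k\lambda.$$

By the third estimate, the terms of (6.3) with $x\notin A(x')$ contribute at most $N(k/\lambda)^2\lambda^2/8=Nk^2/8$. Every other term has $x\in A(x')$ and $y\in B(x')$, and is at most $|R_{xy}|$. Using (6.2) and the first two estimates, we obtain
$$\frac{Nk^2}8\le\sum_{x'}\ \sum_{x\in A(x'),\ y\in B(x')}|R_{xy}|\le8\epsilon\cdot\frac{65k}{\lambda^4}\cdot\frac{2Nk}{\lambda^2}.$$
Hence $\lambda^6\le8320\epsilon<5^6\epsilon$. This means that $N/r=2\lambda\|\Psi\|\le10\,\epsilon^{1/6}\|\Psi\|$. □

The following application is not needed for the main result. For an odd prime $p$, define $s:\mathbb F_p\to\{-1,+1\}$ by $s(t)=\operatorname{sgn}\sin(2\pi t/p)$, with $s(0)=1$.

**Corollary 6.2.** *The matrix $F=[s(xy+x^2y^2)]_{x,y\in\mathbb F_p^*}$ has sign-rank at least $p^{1/2+\Omega(1)}$.*

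*Proof.* This is Bourgain's extractor [8]. For some $\gamma>0$ and all large $p$, its sum over $A\times B$ has magnitude at most $p^{-\gamma}|A||B|$ whenever $|A|,|B|\ge p^{1/2-\gamma}$. Using the trivial bound for smaller sets, we see that $F$ is $(p^{1/2-\gamma/2},p^{-\gamma/2})$-balanced.

For $a\ne0$, the singular values of $[e^{2\pi ia(xy+x^2y^2)/p}]_{x,y}$ are the numbers $|\sum_{t\ne0}\chi(t)e^{2\pi ia(t+t^2)/p}|$, where $\chi$ ranges over the multiplicative characters. By Weil's bound, these are at most $2\sqrt p$. The function $s$ has mean $1/p$ and Fourier $\ell_1$ norm $O(\log p)$. Hence $\|F\|=O(\sqrt p\log p)$. Apply Theorem 6.1 with $\Psi=F$. □

## 7. Main result

We now combine the three components.

*Proof of Theorem 1.1.* Take $f,\ell,d$ from Theorem 3.4 and $\psi$ from Theorem 4.1.

Choose sets $J_1,\dots,J_\ell\subseteq[30n]$ by including each element in each set independently with probability $1/d$. For $S\subseteq[\ell]$, let $W_S$ be the symmetric difference of the sets $J_i$ with $i\in S$. If $|S|>d$, each element lies in $W_S$ independently with probability
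$$\frac{1-(1-2/d)^{|S|}}2\ge\frac{1-e^{-2}}2>0.43.$$
By Hoeffding's inequality, $|W_S|<10n$ with probability at most $e^{-n/2}$. There are only $2^{o(n)}$ sets $S$. Also, $n/d\ge\log^2n$, so (2.1) shows that all $|J_i|\le240n/d$ with probability $1-o(1)$. We can therefore fix the sets so that
$$|J_i|\le\log^{O(1)}n\ \text{ for all }i,\qquad|W_S|\ge10n\ \text{ whenever }|S|>d.$$

Apply Theorem 5.1 to the family $\{W_S:|S|>d\}$ with $\eta=\zeta/24$. For all $x,y\in\{0,1\}^n$, define
$$z_i(x,y)=\bigoplus_{j\in J_i}g_j(x)h_j(y),\qquad F_n(x,y)=f(z_1(x,y),\dots,z_\ell(x,y)).$$

*The circuits.* Each $g_j$ and $h_j$ depends on $O(\log n)$ bits, so it has a polynomial-size DNF. A parity of $\log^{O(1)}n$ bits has circuits of constant depth and polynomial size. Hence (ii) and (iii) pass from $f$ to $F_n$. In the depth-3 circuit for $f$, each clause becomes a function of $\log^{O(1)}n$ bits of $x$ and $y$. Write this function as a CNF and merge it into the AND gate above it. This gives (i).

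*The sign-rank.* Restrict the rows and columns to the set $X$ from Theorem 5.1, and put
$$\Psi=\big[\psi(z_1(x,y),\dots,z_\ell(x,y))\big]_{x,y\in X}=\sum_{|S|>d}\hat\psi(S)\,H_{W_S}.$$
Then $F_n(x,y)\Psi_{xy}\ge1$ for all $x,y\in X$. We have $\sum|\hat\psi(S)|\le2^{3\ell+2}=2^{o(n)}$. By the triangle inequality, $\|\Psi\|\le2^{(1/2+\eta+o(1))n}$, and $\Psi$ is $(2^{0.4n},2^{-(\zeta-o(1))n})$-balanced.

Since $|X|\ge2^{(1-\eta)n}$, Theorem 6.1 shows that this submatrix has sign-rank at least
$$\min\big\{2^{(0.6-\eta)n},\ 2^{(1/2-2\eta+\zeta/6-o(1))n}\big\}=2^{(1/2+\zeta/12-o(1))n}.$$
The theorem follows with $c=\zeta/13$. □

## 8. Open problems

The first problem is whether polynomial size and constant depth can be achieved at the same time. Even sign-rank $2^{\Omega(n)}$ remains open for $\mathsf{AC}^0$. Our proof needs the extra depth only in (3.3), where the width of the composed decoder grows faster than the alphabets shrink.

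The second problem concerns the constant in the exponent. Do circuits of polynomial size, of any depth, attain sign-rank $2^{(1-\epsilon)n}$ for every $\epsilon>0$? Extractors with smaller error would increase our constant $c$, but we do not see how to approach exponent 1 by this route.
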